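\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\diag}{\mathrm{diag}}
\newcommand{\T}{\mathsf{T}}
\newcommand{\Bsym}{B_{\mathrm{sym}}}
\newcommand{\Bcf}{B_{\mathrm{cf}}}

\begin{document}
\title{Information-Theoretic Limits of Coded Receiver State Information for Integrated Sensing and Communication with Finite Inputs and Outputs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The capacity-distortion tradeoff of integrated sensing and communication (ISAC) is known when imperfect channel state information at the receiver (CSIR) is produced symbol by symbol. This paper asks how far it can be improved when the states are described by an arbitrary block code and the transmitter may adapt to its echoes. We consider memoryless channels with finite input and output alphabets, an arbitrary state alphabet, positive transition probabilities with integrable logarithms, and linearly independent inputs. As $\epsilon\to0$, the least CSIR rate that keeps the loss from the perfect-CSIR tradeoff below $\epsilon$ equals the entropy of the posterior matrix quantized with step $\sqrt\epsilon$, up to $o(\log(1/\epsilon))$. The error is bounded if the smallest nonzero singular value $\sigma_S$ of that matrix satisfies $\lambda=\E\log^+(1/\sigma_S)<\infty$. With $k$ active inputs and $r$ outputs, block coding and echoes then save at most $(\min\{k,r\}-1)\lambda$ nats plus a constant that does not depend on the state alphabet. A family of channels with $k=r$ shows that this coefficient cannot be reduced. If the random transition matrix has a bounded density and $k\ge2$, the optimal loss at CSIR rate $B$ is $\Theta(e^{-2B/\nu})$, where $\nu=kr-\max\{k,r\}$.
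\end{abstract}

\begin{IEEEkeywords}
Integrated sensing and communication, capacity-distortion tradeoff, rate-limited state information, information dimension.
\end{IEEEkeywords}

\section{Introduction}

A vehicle that senses and communicates with one waveform usually transmits to a receiver that knows the channel only approximately. When this knowledge is supplied over a digital link, for instance by a roadside unit, its accuracy has a price in bits. The design of integrated sensing and communication (ISAC) systems therefore involves the rate spent on channel state information at the receiver (CSIR), in addition to the communication rate and the sensing distortion.

The capacity-distortion tradeoff with perfect CSIR was found by Kobayashi, Caire, and Kramer \cite{kck}. Liu, Li, Liu, Lu, and Han \cite{liu} allowed a separate sensing state and imperfect CSIR $S_R$, and showed that the tradeoff is the maximum of $I(X;Y|S_R)$ under the sensing constraint; see also \cite[Remark~1]{akwc}. Their model includes partial CSIR $S_R=g(S)$, although their examples treat only perfect and absent CSIR. It does not address how large $g$ must be, or whether describing one state at a time wastes rate.

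Without sensing and echoes, block descriptions of the state were studied by Heegard and El Gamal \cite{he} and by Ahlswede and Han \cite{ah}, who conjectured that compress-forward is optimal. This was confirmed for special classes of channels \cite{kim,ary,tu}. The strongest general converse bounds that we know of are due to El Gamal, Gohari, and Nair \cite{egn}, and improve on that of Tandon and Ulukus \cite{tu}. Work on Cover's problem \cite{wbo,egn,jliu} determines the relay rate at which the loss vanishes in related relay channels. Power laws for the loss are known for channel degrading \cite{tal,kt}, where a scalar quantizer acts on the whole channel output.

To our knowledge, these works do not determine, outside special classes, how the required CSIR rate grows as the permitted loss tends to zero. They also do not cover an encoder that learns past states from its echoes. Such an encoder needs separate treatment, because a block description makes past and present states dependent from the receiver's point of view.

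In this paper, we prove a lower bound on the CSIR rate that holds for all block descriptions and all uses of the echo. It requires finite input and output alphabets, a small loss, and the positivity and linear independence conditions (A1) and (A2) below. It shows that a symbolwise map $g$, as in \cite{liu}, has the optimal pre-log for every such channel. Under a logarithmic moment condition, $g$ is optimal up to an additive constant (Theorem~\ref{thm:main} and Corollary~\ref{cor:dim}). An example shows that our bound on this constant has the best possible leading term when the numbers of active inputs and of outputs agree (Proposition~\ref{prop:sharp}). For transition matrices with a bounded density, we obtain the exact exponent of the loss (Theorem~\ref{thm:density}). The corresponding pre-log can exceed what \cite[Proposition~1]{egn} gives by an arbitrarily large factor, and it changes with the sensing constraint.

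\section{System Model}\label{sec:model}

The input and output alphabets $\mathcal X$ and $\mathcal Y$ are finite, of sizes $m$ and $r\ge2$. The channel state $S$, the sensing state $S_T$, and the echo $Z$ take values in standard Borel spaces. The pairs $(S_i,S_{T,i})$ are i.i.d. Given the message, all states, the input $X_i$, and the past, $(Y_i,Z_i)$ is drawn from $P_{YZ|XS}(\cdot|X_i,S_i)$. We write $W_s$ for the $m\times r$ matrix with entries $W_s(y|x)=P_{Y|XS}(y|x,s)$. Logarithms are natural, probability mass functions (PMFs) are column vectors, and $\|\cdot\|$ is the Euclidean or operator norm.

A code of length $n$, rate $R$, and CSIR rate $B$ consists of
\begin{enumerate}
\item a message $M$, uniform on $\lceil e^{nR}\rceil$ values and independent of the states;
\item an encoder $X_i=f_i(M,Z^{i-1})$;
\item a state description $T=\psi(S^n)$ with at most $e^{nB}$ values;
\item a decoder that estimates $M$ from $(Y^n,T)$;
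\item an estimator that forms $\hat S_T^n$ from $(X^n,Z^n)$.
\end{enumerate}
For a distortion function $d\ge0$, let $C(D,B)$ be the supremum of the rates $R\ge0$ of code sequences with vanishing error probability and $\limsup_n\frac1n\sum_i\E\, d(S_{T,i},\hat S_{T,i})\le D$.

Put $c(x)=\inf_\phi\E[d(S_T,\phi(Z))|X=x]$, assumed finite. Fix $D\ge\min_xc(x)$, and let $\mathcal Q$ be the set of input PMFs $\theta$ with $\sum_x\theta(x)c(x)\le D$. We use two facts from \cite{liu,akwc}.
\begin{itemize}
\item The infimum of the distortion over estimators is $\frac1n\sum_i\E\, c(X_i)$. The reason is the Markov chain $S_{T,i}-(X_i,Z_i)-(X^n,Z^n)$.
\item If the receiver knows $g(S_i)$ for a finite-valued $g$, then every rate below $I_\theta(X;Y|g(S))$ is achievable at distortion $D$, for each $\theta\in\mathcal Q$. This is constant-composition coding for the finite channel from $X$ to $(Y,g(S))$.
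\end{itemize}
Neither argument needs a finite state alphabet. The perfect-CSIR tradeoff is $C(D)=\max_{\theta\in\mathcal Q}I_\theta(X;Y|S)$. An average input cost constraint can be added to the code and to $\mathcal Q$ without changing the proofs of Theorems~\ref{thm:main} and~\ref{thm:density}.

For a permitted loss $\epsilon>0$, we compare three CSIR rates.
\begin{enumerate}
\item The optimal rate is
\[
B^*(\epsilon)=\inf\{B:C(D,B)\ge C(D)-\epsilon\}.
\]
\item The symbolwise rate $\Bsym(\epsilon)$ is the infimum of $H(g(S))$ over finite-valued $g$ with $\max_{\theta\in\mathcal Q}I_\theta(X;Y|g(S))\ge C(D)-\epsilon$.
\item The compress-forward rate $\Bcf(\epsilon)$ is the infimum of $I(S;S_R|Y,\Omega)$ over finite-valued $S_R$ and time-sharing variables $\Omega$, with law $P_\Omega P_{X|\Omega}P_SP_{S_R|S\Omega}P_{Y|XS}$, such that $P_X\in\mathcal Q$ and $I(X;Y|S_R,\Omega)\ge C(D)-\epsilon$.
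\end{enumerate}
Clearly $\Bcf\le\Bsym$, and lossless compression of the sequence $g(S_i)$ gives $B^*\le\Bsym$. \emph{We seek the growth of $B^*(\epsilon)$ and the largest amount by which it can fall below the other two rates.}

Two assumptions are made throughout.
\begin{itemize}
\item[(A1)] With $w_s=\min_{x,y}W_s(y|x)$, there is a finite $\ell$ such that $\E\log(1/w_S)\le\ell$.
\item[(A2)] $\gamma\triangleq\min_{\|\xi\|=1}\E\|W_S^\T\xi\|^2>0$.
\end{itemize}
By (A1), we may discard the states with $w_s=0$. Assumption (A2) says that the $m$ laws of $(Y,S)$ produced by the inputs are linearly independent. It does not require $m\le r$.

\section{The Minimum CSIR Rate}\label{sec:main}

We first state the main result and two lemmas, and then prove the converse, the achievability, and the estimate that connects them.

Let $P$ be the input PMF that attains $C(D)$; it is unique by Lemma~\ref{lem:opt}. Its support $\mathcal A$ is the set of \emph{active inputs}. Put $k=|\mathcal A|$ and $\kappa=\min\{k,r\}$, and let $0<p\le\min_{x\in\mathcal A}P(x)$. With $Q_s=W_s^\T P$, define the $k\times r$ matrices
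\[
A_s(x,y)=\frac{P(x)W_s(y|x)}{Q_s(y)},\qquad U_s(x,y)=\frac{A_s(x,y)}{a_s(x)},
\]
where $x\in\mathcal A$ and $a_s(x)=\sum_yA_s(x,y)$. Thus $A_s$ is the \emph{posterior matrix} in state $s$, and $U_s$ is obtained by normalizing its rows. The columns of $A_s$ are PMFs and $A_sQ_s=P$, so
\begin{equation}\label{eq:basic}
P(x)\le a_s(x)\le r,\quad U_s^\T a_s=\mathbf 1,\quad U_sQ_s=P/a_s,
\end{equation}
with entrywise division.

Put $\delta=\sqrt\epsilon$, and write $[F]=\lfloor F/\delta\rfloor$, entrywise for matrices. Let $\sigma_s$ be the smallest nonzero singular value of $A_s$, and define
\[
\lambda_\epsilon=\E\log^+\frac1{\max\{\sigma_S,\delta\}}\ \le\ \lambda=\E\log^+\frac1{\sigma_S}.
\]
The letter $K$ denotes positive constants that depend only on $(m,r,\ell,p)$ and may differ between occurrences.

\begin{theorem}\label{thm:main}
Assume (A1) and (A2), and let
\begin{equation}\label{eq:small}
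0<\epsilon\le1,\qquad \epsilon\log(e/\epsilon)\le\gamma.
\end{equation}
Then
\begin{align}
B^*(\epsilon)&\ge H([U_S])-K,\label{eq:conv}\\
\Bsym(\epsilon)&\le H([A_S])+K,\label{eq:ach}\\
H([A_S])&\le H([U_S])+(\kappa-1)\lambda_\epsilon+K,\label{eq:link}\\
\Bcf(\epsilon)&\ge H([A_S])-K.\label{eq:cf}
\end{align}
In particular,
\begin{equation}\label{eq:saving}
0\le\Bsym(\epsilon)-B^*(\epsilon)\le(\kappa-1)\lambda_\epsilon+K.
\end{equation}
\end{theorem}

Since $\sigma_S>0$, bounded convergence gives $\lambda_\epsilon=o(\log(1/\epsilon))$. This yields the following consequence.

\begin{corollary}\label{cor:dim}
Fix $D$ and a channel satisfying (A1) and (A2). As $\epsilon\to0$,
\[
B^*(\epsilon)=H([A_S])+o(\log(1/\epsilon)),
\]
and the error is $O(1)$ if $\lambda<\infty$. If $A_S$ has information dimension \cite{renyi} $\nu=\lim_{\delta\to0}H([A_S])/\log(1/\delta)$, then $B^*(\epsilon)/\log(1/\epsilon)\to\nu/2$. The same statements hold for $\Bsym$ and $\Bcf$.
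\end{corollary}

\begin{remark}
The constant $K$ does not depend on the number of states or on the quality of the echo. Hence \eqref{eq:saving} is also informative for large finite state alphabets, and it covers the perfect echo $Z=(S,Y)$. The sensing task enters the bounds only through $P$.
\end{remark}

The next two lemmas are proved in Appendix~\ref{app:lemmas}. Put $\iota(x)=\E\,\KL(W_S(\cdot|x)\|Q_S)$ for $x\in\mathcal X$, so that $0\le\iota(x)\le\ell$.

\begin{lemma}\label{lem:opt}
For every input PMF $\theta$,
\[
I_\theta(X;Y|S)\le\sum_x\theta(x)\iota(x)-\gamma\|\theta-P\|^2.
\]
If $\theta\in\mathcal Q$, then $\sum_x\theta(x)\iota(x)\le C(D)$, with equality for $\theta=P$.
\end{lemma}

\begin{lemma}\label{lem:ent}
Let $F\in[0,1]$ and $V$ be random variables and $G$ an event, all defined jointly with $S$. Let $\hat F$ be a real function of $V$, and let $0<\eta\le1$. If $\E[1_Gw_S^3(F-\hat F)^2]\le\beta\eta^2$, then
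\[
H(\lfloor F/\eta\rfloor\,|\,V)\le3\ell+\log(24+16\beta)+\Pr(G^c)\log\frac2\eta.
\]
\end{lemma}

\subsection{Converse}

We prove \eqref{eq:conv}. The auxiliary variable and the telescoping sums are those of Csisz\'ar and K\"orner \cite{ck}, as applied to relay channels in \cite{egn}. Because of the echo, the input is not a function of the message. We therefore keep the message in the single-letter expressions and use it to label the rows of $U_S$.

Fix $B>B^*(\epsilon)$ and take a code sequence achieving a rate larger than $C(D)-2\epsilon$. Put $\bar\iota=\frac1n\sum_i\E\,\iota(X_i)$. Every limit point of the average input PMFs lies in $\mathcal Q$, so $\limsup_n\bar\iota\le C(D)$ by Lemma~\ref{lem:opt}. By Fano's inequality, we can fix $n$ such that
\begin{equation}\label{eq:fano}
\bar\iota-\tfrac1nI(M;Y^n,T)\le2\epsilon.
\end{equation}
Let $V_i=(T,Y^{i-1},S_{i+1}^n)$. For an independent uniform time $\tau$, put $V=(\tau,V_\tau)$ and $(X,S,Y)=(X_\tau,S_\tau,Y_\tau)$. Then $X$ is independent of $S$. Also, given $(M,V,X,S)$, the output has law $W_S(\cdot|X)$, since $V_i$ involves only states and past outputs.

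\emph{Step 1: The information in $V$.}
The states are independent, so
\begin{align*}
I(V_i;S_i)&=H(T,Y^{i-1}|S_{i+1}^n)-H(T,Y^{i-1}|S_i^n)\\
&\le H(T,Y^{i}|S_{i+1}^n)-H(T,Y^{i-1}|S_i^n).
\end{align*}
The sum over $i$ is at most $H(T,Y^n)$. Hence
\begin{equation}\label{eq:rate}
I(V;S)\le B+\log r.
\end{equation}
Next, $(V_i,Y_i)$ and $(V_{i+1},S_{i+1})$ consist of the same variables, and $M$ is independent of $(T,S^n)$. A second telescoping sum gives
\begin{equation}\label{eq:tele}
H(M|V,S)-H(M|V,Y)=\tfrac1nI(M;Y^n,T)\ge0.
\end{equation}
Thus $I(M;S|V)\le I(M;Y|V)\le\log r$, and
\begin{equation}\label{eq:label}
I(M;X,S|V)\le\log(mr).
\end{equation}

\emph{Step 2: All active inputs remain likely given $(V,S)$.}
Let $\Theta_i$ be the conditional PMF of $X_i$ given $(Y^{i-1},S^{i-1})$. The states $S_i^n$ are independent of $(X_i,Y^{i-1},S^{i-1})$. Hence $\Theta_i$ is also the conditional PMF of $X_i$ given $(Y^{i-1},S^n)$, and it is independent of $S_i$. It follows that
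\begin{align*}
I(M;Y^n,T)&\le I(M;Y^n|S^n)\\
&\overset{(a)}\le\sum_iI(X_i;Y_i|Y^{i-1},S^n)\\
&\overset{(b)}\le n\bar\iota-\gamma\sum_i\E\|\Theta_i-P\|^2,
\end{align*}
where $(a)$ uses the Markov chain $M-(X_i,Y^{i-1},S^n)-Y_i$, and $(b)$ is Lemma~\ref{lem:opt} with $\theta=\Theta_i$.

Let $\rho$ be the conditional PMF of $X$ given $(V,S)$. Since $(V_i,S_i)$ is a function of $(Y^{i-1},S^n)$, we have $\rho=\E[\Theta_\tau|V,S]$. Jensen's inequality and \eqref{eq:fano} give $\E\|\rho-P\|^2\le2\epsilon/\gamma$. So the event $G=\{\rho(x)\ge p/2\text{ for all }x\in\mathcal A\}$ satisfies $\Pr(G^c)\le8\epsilon/(p^2\gamma)$. By \eqref{eq:small},
\begin{equation}\label{eq:bad}
\Pr(G^c)\log(2/\delta)\le8/p^2.
\end{equation}

\emph{Step 3: The pair $(V,M)$ locates one row of $U_S$.}
Given $(V,S)=(v,s)$, let $\pi(j,x)$ be the PMF of $(M,X)$. Put $q_v(j|y)=\Pr(M=j|V=v,Y=y)$. Let $\Delta(v,s)$ be the divergence
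\[
\KL\big(\pi(j,x)W_s(y|x)\,\big\|\,\pi(x|j)q_v(j|y)Q_s(y)\big)
\]
between PMFs of $(j,x,y)$, where $\pi(\cdot|j)$ is an arbitrary PMF if $\pi(j)=0$. By \eqref{eq:tele} and \eqref{eq:fano},
\[
\E\,\Delta(V,S)=\bar\iota-H(M|V,S)+H(M|V,Y)\le2\epsilon.
\]
Since $\KL(u\|u')\ge\|\sqrt u-\sqrt{u'}\|^2$ and $Q_s(y)\ge w_s$,
\[
\frac{\Delta(v,s)}{w_s}\ge\sum_{j,x,y}\!\left(\!\sqrt{\frac{\pi(j,x)W_s(y|x)}{Q_s(y)}}-\sqrt{\pi(x|j)q_v(j|y)}\right)^{\!2}\!.
\]
For PMFs $u,u'$ and numbers $t,t'\ge0$,
\begin{align*}
\|\sqrt{tu}-\sqrt{t'u'}\|^2&\ge t\big(1-\langle\sqrt u,\sqrt{u'}\rangle^2\big)\\
&\ge\tfrac t4\|u-u'\|_1^2\ge t\|u-u'\|_\infty^2.
\end{align*}
The first bound is the squared distance to the line through $\sqrt{u'}$, and the second follows from the Cauchy--Schwarz inequality.

Let $\hat u(v,j)$ be the PMF on $\mathcal Y$ proportional to $y\mapsto q_v(j|y)$, chosen arbitrarily if this function vanishes. For each $j$ and $x\in\mathcal A$, apply the last display with $u=U_s(x,\cdot)$, $u'=\hat u(v,j)$, and $t=\pi(j,x)a_s(x)/P(x)$. By \eqref{eq:basic}, $t\ge\pi(j,x)$. We obtain
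\begin{equation}\label{eq:row}
\E\big[1_{\{X\in\mathcal A\}}w_S\|U_S(X,\cdot)-\hat u(V,M)\|_\infty^2\big]\le2\epsilon.
\end{equation}

\emph{Step 4: Labels for all rows cost a constant.}
Given $(V,S)$, draw independent labels $M_x$, $x\in\mathcal A$. On $G$, the label $M_x$ has law $P_{M|V,S,X=x}$, and on $G^c$ it has law $P_{M|V}$. Compare their joint law with the product of $k$ copies of $P_{M|V}$. Since $1_G\le2\rho(x)/p$,
\begin{align}
I(M_{\mathcal A};S|V)&\le\sum_{x\in\mathcal A}\E\big[1_G\,\KL(P_{M|V,S,X=x}\|P_{M|V})\big]\notag\\
&\le\frac2pI(M;X,S|V)\le\frac2p\log(mr),\label{eq:labels}
\end{align}
where the last step is \eqref{eq:label}. In the same way, \eqref{eq:row} gives
\[
\E\big[1_Gw_S\|U_S(x,\cdot)-\hat u(V,M_x)\|_\infty^2\big]\le4\delta^2/p
\]
for every $x\in\mathcal A$. Apply Lemma~\ref{lem:ent} to each of the $kr$ entries with $\eta=\delta$, using $w_S^3\le w_S$ and \eqref{eq:bad}. This gives $H([U_S]\,|\,V,M_{\mathcal A})\le K$. Together with \eqref{eq:rate} and \eqref{eq:labels},
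\[
H([U_S])\le I(V,M_{\mathcal A};S)+H([U_S]\,|\,V,M_{\mathcal A})\le B+K,
\]
which proves \eqref{eq:conv}.

\subsection{Achievability}\label{sec:ach}

We prove \eqref{eq:ach} by companded quantization of the posteriors, a familiar device for probability vectors \cite{atp}. Put $\eta=\delta/(2\sqrt k)$ and $g(s)=\lfloor\sqrt{A_s}/\eta\rfloor$, entrywise. Let $\alpha$ be a column of $A_s$, and let $\bar\alpha$ be the same column of $\eta^2(g(s)+1)^2$. Then $0<\sqrt{\bar\alpha(x)}-\sqrt{\alpha(x)}\le\eta$. Using $\log t\le t-1$ twice,
\begin{align*}
\KL\Big(\alpha\Big\|\frac{\bar\alpha}{\|\bar\alpha\|_1}\Big)&=\sum_x\alpha(x)\log\frac{\alpha(x)}{\bar\alpha(x)}+\log\|\bar\alpha\|_1\\
&\le\sum_x\frac{(\bar\alpha(x)-\alpha(x))^2}{\bar\alpha(x)}\le4k\eta^2=\epsilon.
\end{align*}
The receiver can compute $\bar\alpha$ from $(Y,g(S))$. For $X\sim P$, therefore,
\begin{multline*}
C(D)-I(X;Y|g(S))\\=H(X|Y,g(S))-H(X|Y,S)\le\epsilon.
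\end{multline*}

To bound the entropy, take $F=\sqrt{A_S(x,y)}$ and $\hat F=\sqrt{\delta[A_S(x,y)]}$. Since $A_s(x,y)\ge pw_s$, we have $w_S(F-\hat F)^2\le\delta^2/p$. Lemma~\ref{lem:ent}, with $G$ the sure event, gives $H(g(S)\,|\,[A_S])\le K$. This proves \eqref{eq:ach}.

\subsection{Recovering the Row Sums}\label{sec:link}

We prove \eqref{eq:link} by showing that $U_s$ determines $a_s$ in a stable way. Partition the states into classes according to $[U_s]$ and the rank of $U_s$. The class of $S$ has entropy at most $H([U_S])+\log r$. In each class, fix a reference state, denoted by $0$. Every $s$ in the class satisfies $\|U_s-U_0\|\le K\delta$.

Let $\sigma'_s$ be the smallest nonzero singular value of $U_s$, and put $\zeta=\min\{1,\max\{\sigma'_0,\delta\}\}$. We have $\sigma_s\le r\sigma'_s$, because $A_s=\diag(a_s)U_s$. We also have $\sigma'_s\le\sigma'_0+K\delta$, by Weyl's inequality and the equality of ranks. Hence
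\begin{equation}\label{eq:zeta}
\log\frac1\zeta\le\log^+\frac1{\max\{\sigma_s,\delta\}}+K.
\end{equation}

Put $z_s=P/a_s\in[p/r,1]^k$, $h=a_s-a_0$, and $f=z_0-z_s$. Then $f(x)=h(x)P(x)/(a_s(x)a_0(x))$, and the factor multiplying $h(x)$ lies in $[p/r^2,1/p]$. By \eqref{eq:basic},
\begin{align}
U_0^\T h&=(U_0-U_s)^\T a_s,\label{eq:h}\\
f&=U_0(Q_0-Q_s)+(U_0-U_s)Q_s.\label{eq:f}
\end{align}
Let $\Pi$ be the orthogonal projection onto the column space of $U_0$. These identities give $\|\Pi h\|\le K\delta/\sigma'_0$ and $\|f-\Pi f\|\le K\delta$. Therefore
\begin{align*}
p\|f\|^2\le\langle h,f\rangle&\le\|\Pi h\|\,\|f\|+\|h\|\,\|f-\Pi f\|\\
&\le K\delta(1+1/\sigma'_0)\|f\|.
\end{align*}
Since also $\|f\|\le\sqrt k$, we conclude that $\|f\|\le K\delta/\zeta$.

By \eqref{eq:f}, $f$ lies within $K\delta$ of the subspace $\{U_0\xi:\mathbf 1^\T\xi=0\}$. This subspace has dimension at most $r-1$. It is orthogonal to $a_0$ by \eqref{eq:basic}, so its dimension is at most $\kappa-1$. The vectors $z_s$ of the class can thus be covered by $K\zeta^{-(\kappa-1)}$ balls of radius $\delta$.

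Finally, $A_s=\diag(P/z_s)U_s$ is a $K$-Lipschitz function of $(z_s,U_s)$. So $[A_s]$ takes at most $K\zeta^{-(\kappa-1)}$ values on the class. Taking logarithms, using \eqref{eq:zeta}, and averaging over $S$ proves \eqref{eq:link}. The remaining bound \eqref{eq:cf} is proved in Appendix~\ref{app:cf}.

\section{Evaluating the Minimum CSIR Rate}\label{sec:eval}

Theorem~\ref{thm:main} reduces the problem to the entropy of one quantized matrix. We now evaluate this entropy when the state varies the channel in all directions.

\begin{theorem}\label{thm:density}
Suppose that $W_S$ has a bounded density on the $m(r-1)$-dimensional set of stochastic matrices. Fix $D$, let $k$ be the number of active inputs, and put
\[
\nu=kr-\max\{k,r\}.
\]
Then (A1) and (A2) hold, and each of $B^*(\epsilon)$, $\Bsym(\epsilon)$, and $\Bcf(\epsilon)$ equals $\frac\nu2\log(1/\epsilon)+O(1)$ as $\epsilon\to0$. If $k\ge2$, then
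\[
C(D)-C(D,B)=\Theta\big(e^{-2B/\nu}\big)\quad\text{as }B\to\infty.
\]
The implied constants may depend on the channel and on $D$.
\end{theorem}

\begin{IEEEproof}
For $\xi\ne0$, the event $W_S^\T\xi=0$ has probability zero, which gives (A2). The logarithm of the absolute value of a nonzero polynomial is locally integrable. Applied to the entries of $W_S$, this gives (A1).

Let $\bar W_s$ consist of the active rows of $W_s$, so that
\begin{equation}\label{eq:AW}
A_s=\diag(P)\,\bar W_s\,\diag(Q_s)^{-1}.
\end{equation}
A fixed $\kappa\times\kappa$ minor of $\bar W_s$ is a nonzero polynomial on the set of stochastic matrices. Hence $A_S$ has rank $\kappa$ almost surely, and we discard the other states. By \eqref{eq:AW}, $\sigma_s$ is at least the absolute value of this minor divided by $K$. Thus $\lambda<\infty$. By Corollary~\ref{cor:dim}, it suffices to show that $H([A_S])=\nu\log(1/\delta)+O(1)$. Since $\bar W_S$ has a bounded density on a bounded set,
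\begin{equation}\label{eq:HW}
H([\bar W_S])=k(r-1)\log(1/\delta)+O(1).
\end{equation}

\emph{Upper bound.} The columns of $A_s$ sum to one, so $H([A_S])\le r(k-1)\log(1/\delta)+O(1)$. For a second bound, recall that nonzero vectors $\alpha,\alpha'$ satisfy
\begin{equation}\label{eq:norm}
\Big\|\frac{\alpha}{\|\alpha\|_1}-\frac{\alpha'}{\|\alpha'\|_1}\Big\|_1\le\frac{2\|\alpha-\alpha'\|_1}{\|\alpha\|_1}.
\end{equation}
So if $[\bar W_s]=[\bar W_{s'}]$, the entries of $A_s$ and $A_{s'}$ differ by at most $2\delta/w_s$. Fixing one $s'$ for each value of $[\bar W_s]$ and applying Lemma~\ref{lem:ent} gives $H([A_S])\le H([\bar W_S])+K$. The smaller of $r(k-1)$ and $k(r-1)$ is $\nu$.

\emph{Lower bound.} Among the states with a given value of $[A_s]$, fix a reference state $0$, and now put $\zeta=\min\{1,\max\{\sigma_0,\delta\}\}$. Weyl's inequality again gives \eqref{eq:zeta}. Since $A_sQ_s=P=A_0Q_0$, we have $\|A_0(Q_s-Q_0)\|\le K\delta$. So the bounded vector $Q_s-Q_0$ lies within $K\delta/\zeta$ of the kernel of $A_0$, which has dimension $r-\kappa$. These vectors can be covered by $K\zeta^{-\kappa}\delta^{-(r-\kappa)}$ balls of radius $\delta$. By \eqref{eq:AW}, $\bar W_s$ is a $K$-Lipschitz function of $(A_s,Q_s)$, and hence
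\[
H([\bar W_S]\,|\,[A_S])\le(r-\kappa)\log(1/\delta)+\kappa\lambda+K.
\]
Subtract this from \eqref{eq:HW} and note that $k(r-1)-(r-\kappa)=\nu$.

The last claim follows because the loss is at most $\epsilon$ when $B>B^*(\epsilon)$ and exceeds $\epsilon$ when $B<B^*(\epsilon)$.
\end{IEEEproof}

\begin{remark}\label{rem:egn}
Without echoes or a sensing constraint, the necessary condition in \cite[Proposition~1]{egn} reads
\[
R\le I(X;Y|S)-I(V;Y|S)-I(X;S|V,Y)
\]
for some $P_XP_{V|XS}$ with $I(V;S)-I(V;Y)\le B$. It cannot give Theorem~\ref{thm:density} when $k>r$.

To see this, write $P$, for each $s$, as a mixture of vertices of the polytope $\{\theta\ge0:W_s^\T\theta=Q_s\}$. Each vertex has at most $r$ nonzero entries. Given $S$, draw a vertex $\Theta$ from this mixture, and then draw $X\sim\Theta$. Let $V$ consist of the support of $\Theta$ and its posterior matrix, quantized as in Section~\ref{sec:ach}. Then $X\sim P$ is independent of $S$, $I(V;Y|S)=0$, and $I(X;S|V,Y)\le\epsilon$. The square root of each column lies on a unit sphere in at most $r$ dimensions, so $V$ has $O(\delta^{-r(r-1)})$ values. The condition is therefore met at $R=C(D)-\epsilon$ with pre-log $r(r-1)/2$, whereas the true pre-log is $k(r-1)/2$. Step~2 of our converse excludes such a $V$.
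\end{remark}

\section{Examples}\label{sec:examples}

The first example shows that the coefficient in \eqref{eq:saving} is sharp. The second shows how sensing changes the exponent, and the third treats a finite-alphabet version of the Gaussian channel in \cite{liu}.

\subsection{A Channel with the Largest Possible Saving}

Let $\mathcal X=\mathcal Y=\{1,\dots,k\}$ with $k\ge2$, and let $1/\sigma$ be a large integer. The state is uniform on the PMFs $s=(s_1,\dots,s_k)$ whose entries are multiples of $\sigma$ and at least $1/(2k)$. Define
\begin{equation}\label{eq:weak}
W_s(y|x)=\frac{s_y\,(1+\sigma1_{\{y=x\}})}{1+\sigma s_x}.
\end{equation}
The sensing state, the echo, and $D$ are arbitrary, provided that $P(x)\ge p$ for all $x$, with $p>0$ fixed. By symmetry, this holds with $p=1/k$ whenever $D\ge\frac1k\sum_xc(x)$. Active sensing constraints are also allowed. For instance, if $k=2$ and $c(1)<c(2)$, then $P(2)=\min\{\frac12,\frac{D-c(1)}{c(2)-c(1)}\}$.

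\begin{proposition}\label{prop:sharp}
Put $L=\lceil\log(1/\sigma)\rceil$ and $\epsilon=82L\sigma^4$. For all sufficiently small $\sigma$, depending on $k$ and $p$, the channel \eqref{eq:weak} satisfies (A1) with $\ell=\log(4k)$, (A2), and \eqref{eq:small}. Moreover, $\lambda_\epsilon=\lambda$, $|\lambda-\log(1/\sigma)|\le K$, and
\begin{align*}
B^*(\epsilon)&\le4k,\\
\Bsym(\epsilon)\ge\Bcf(\epsilon)&\ge(k-1)\big(\lambda-\tfrac12\log\lambda\big)-K.
\end{align*}
Hence $(\Bsym(\epsilon)-B^*(\epsilon))/\lambda\to k-1$ as $\sigma\to0$, and the same holds for $\Bcf$.
\end{proposition}

\begin{IEEEproof}
\emph{Parameters.} We have $w_s\ge1/(4k)$ and
\[
W_s=\diag(\mathbf 1+\sigma s)^{-1}(\mathbf 1\mathbf 1^\T+\sigma I)\,\diag(s).
\]
The middle factor has smallest singular value $\sigma$. So $\gamma\ge\sigma^2/(4k)^2$, and \eqref{eq:small} holds for small $\sigma$. Both $W_s(y|x)/s_y$ and $Q_s(y)/s_y$ lie in $[(1+\sigma)^{-1},1+\sigma]$. By \eqref{eq:AW}, this gives $p\sigma/4\le\sigma_s\le2\sigma$, and the claims about $\lambda$ follow because $\delta=o(\sigma)$. It also gives $|W_s(y|x)/Q_s(y)-1|\le3\sigma$.

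\emph{A block description.} Send each symbol $X\sim P$ in $L$ consecutive channel uses. Define
\[
\Gamma_s(x,x')=\sum_yQ_s(y)\Big(\frac{W_s(y|x)}{Q_s(y)}-1\Big)\Big(\frac{W_s(y|x')}{Q_s(y)}-1\Big).
\]
Then $|\Gamma_s(x,x')|\le9\sigma^2$ and $\sum_xP(x)\Gamma_s(x,x')=0$. When $9L\sigma^2\le1$,
\begin{align*}
&LC(D)-I(X;Y^L|S^L)\\
&\quad=\E\,\KL\big(P_{Y^L|S^L}\,\big\|\,Q_{S_1}\times\dots\times Q_{S_L}\big)\\
&\quad\overset{(a)}\le\E\sum_{x,x'}P(x)P(x')\prod_{i=1}^L\big(1+\Gamma_{S_i}(x,x')\big)-1\\
&\quad\overset{(b)}\le e^{9L\sigma^2}-1-9L\sigma^2\le81L^2\sigma^4.
\end{align*}
Here $(a)$ bounds the divergence by the $\chi^2$-divergence, and $(b)$ holds because the linear terms of the product average to zero.

Let $N_x$ count the outputs equal to $x$, and put $F_x=\sum_{i=1}^L\log(1+\sigma S_{i,x})\in[0,L\sigma]$. The posterior of $X$ given $(Y^L,S^L)$ is proportional to
\[
P(x)(1+\sigma)^{N_x}e^{-F_x}.
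\]
It depends on the $L$ states only through the $k$ numbers $F_x$. Describe each of them by $\lfloor F_x/\sigma^4\rfloor$, which takes at most $\sigma^{-4}$ values for small $\sigma$. The CSIR rate is then at most $4k\log(1/\sigma)/L\le4k$.

The posterior computed from the rounded numbers is at least $e^{-\sigma^4}$ times the true one, so rounding loses at most $\sigma^4$ nats per group of $L$ uses. Coding over these groups achieves distortion $D$ and every rate below $C(D)-81L\sigma^4-\sigma^4/L$. Hence $B^*(\epsilon)\le4k$.

\emph{Compress-forward.} The numbers
\[
v_x=P(x)(1+\sigma1_{\{x=1\}})/A_s(x,1)
\]
are proportional to $1+\sigma s_x$, so $1+\sigma s_x=(k+\sigma)v_x/\sum_{x'}v_{x'}$. Since $A_s(x,1)\ge p/4$, the vector $\sigma s$ is a $K$-Lipschitz function of $A_s$. States with the same $[A_s]$ are thus within distance $K\delta/\sigma\le K\sigma\sqrt L$ of each other. There are at most $KL^{(k-1)/2}$ such states, out of at least $\sigma^{-(k-1)}/K$ in total. Therefore
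\[
H([A_S])\ge(k-1)\big(\log(1/\sigma)-\tfrac12\log L\big)-K.
\]
Now \eqref{eq:cf} gives the bound on $\Bcf$, and \eqref{eq:saving} completes the proof of the limits.
\end{IEEEproof}

Thus compress-forward, even with time-sharing, can be suboptimal by the full amount that Theorem~\ref{thm:main} permits, to leading order. The scheme does not use the echo for encoding. It resembles flash helping \cite{blm} in that a few quantities are described very accurately; here repetition makes those few quantities sufficient.

\subsection{Effect of the Sensing Constraint}

Let the rows of $W_S$ be independent and uniform on the probability simplex. Let $S_T$ be the indicator of $W_S(1|1)>W_S(2|1)$, with Hamming distortion. On input $x$, the echo reveals $S_T$ with probability $1-2c(x)$ and is erased otherwise. Assume $m\ge3$ and $0\le c(1)<c(2)<c(x)\le1/2$ for all $x\ge3$.

\begin{proposition}
For this channel, Theorem~\ref{thm:density} holds with $\nu=mr-\max\{m,r\}$ if $D\ge\frac1m\sum_xc(x)$. It holds with $\nu=r$ if $D>c(1)$ is sufficiently close to $c(1)$.
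\end{proposition}

\begin{IEEEproof}
In the first case $P$ is uniform by symmetry, so $k=m$. As $D\downarrow c(1)$, we have $P(1)\to1$. By dominated convergence and symmetry, $\iota(1)\to0$, and all other $\iota(x)$ tend to a common positive limit.

Suppose that $P(x)>0$ for some $x\ge3$, and put $b=(c(x)-c(1))/(c(2)-c(1))>1$. Move a small mass $t$ from input $x$, and mass $(b-1)t$ from input $1$, to input $2$. The distortion is unchanged, while the mean of $\iota$ changes by
\[
t\big(b\,\iota(2)-\iota(x)-(b-1)\iota(1)\big).
\]
This is positive for $D$ close to $c(1)$, contrary to Lemma~\ref{lem:opt}. Hence $k\le2$, and $k=2$ because $C(D)>0$.
\end{IEEEproof}

For $m=r=4$, each halving of the loss asymptotically costs six bits of CSIR per channel use under a loose sensing constraint, and two bits under a tight one.

\subsection{Gaussian Fading with a Quantized Output}

Consider the two-path channel of \cite{liu} with a finite constellation $\mathcal X\subset\mathbb R$, with or without an average power constraint. The receiver observes $(S^{(1)}+S^{(2)})X+N$ through a fixed quantizer with finitely many distinct thresholds, at least one of which is nonzero. The echo is $\alpha S^{(1)}X+N'$ and the sensing state is $\alpha S^{(1)}+N''$, with squared-error distortion. The path gains and noises are independent standard Gaussian variables.

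\begin{proposition}
For every $D$ with at least two active inputs, $B^*(\epsilon)/\log(1/\epsilon)\to1/2$ as $\epsilon\to0$.
\end{proposition}

\begin{IEEEproof}
The transition matrix depends only on the sum $s$ of the path gains. We have $\log(1/w_s)=O(1+s^2)$, which gives (A1).

If $W_S^\T\xi=0$ almost surely, then $\sum_x\xi_x\Phi(t-sx)=0$ for all $s$, where $t$ is a nonzero threshold and $\Phi$ is the Gaussian distribution function. Differentiating gives $\sum_x\xi_xx\,e^{txs-x^2s^2/2}=0$. These exponentials have distinct orders as $s\to+\infty$. So $\xi_x=0$ for $x\ne0$, and then $\xi=0$. This proves (A2).

The matrix $A_s$ is real analytic in $s$, and all its columns equal $P$ at $s=0$. If it were constant, the active rows of $W_s$ would always coincide, contrary to (A2). So the derivative of some entry has only isolated zeros. Given $\eta>0$, choose a finite union of compact intervals that avoids these zeros and has probability at least $1-\eta$. On this set, $[A_s]$ takes $O(1/\delta)$ values, each with probability $O(\delta)$. Hence all limit points of $H([A_S])/\log(1/\delta)$ lie in $[1-\eta,1+\eta kr]$. Corollary~\ref{cor:dim} therefore applies with $\nu=1$.
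\end{IEEEproof}

\section{Conclusion}

For finite input and output alphabets under (A1) and (A2), neither block descriptions nor echoes reduce the pre-log of the CSIR rate needed to approach the capacity-distortion tradeoff. For a small loss, they save at most $(\kappa-1)\lambda_\epsilon+K$ nats per channel use, and the coefficient $\kappa-1$ is attained when $k=r$. The constant $K$ has not been optimized, and our value grows as the smallest active input probability tends to zero. We have not determined $C(D,B)$ exactly, and channels with continuous outputs or zero transition probabilities are not covered. It would also be interesting to know whether the echo can strictly increase $C(D,B)$.

\appendices
\section{Proofs of Lemmas \ref{lem:opt} and \ref{lem:ent}}\label{app:lemmas}

\emph{Proof of Lemma~\ref{lem:opt}:}
A maximizer $P$ exists by continuity and compactness. For every $\theta$,
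\begin{equation}\label{eq:golden}
I_\theta(X;Y|S)=\sum_x\theta(x)\iota(x)-\E\,\KL(W_S^\T\theta\|Q_S).
\end{equation}
For PMFs $u,u'$, Pinsker's inequality gives $\KL(u\|u')\ge\frac12\|u-u'\|_1^2\ge\|u-u'\|^2$. With (A2), this proves the first claim. Taking $\theta=P$ in \eqref{eq:golden} gives $\sum_xP(x)\iota(x)=C(D)$.

For $\theta\in\mathcal Q$ and $0<t\le1$, apply \eqref{eq:golden} to $\theta_t=(1-t)P+t\theta\in\mathcal Q$. The optimality of $P$ gives
\[
\sum_x\theta(x)\iota(x)-C(D)\le\E\big[t^{-1}\KL(W_S^\T\theta_t\|Q_S)\big].
\]
The integrand tends to zero as $t\downarrow0$, and by convexity it is at most $\log(1/w_S)$. Dominated convergence proves the second claim. The two claims together show that $P$ is unique.

\emph{Proof of Lemma~\ref{lem:ent}:}
Put $J=1_G(\lfloor F/\eta\rfloor-\lfloor\hat F/\eta\rfloor)$. Then $|J|\le1+1_G|F-\hat F|/\eta$, so
\[
1+J^2\le w_S^{-3}\big(3+2\cdot1_Gw_S^3(F-\hat F)^2/\eta^2\big).
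\]
Since $\sum_{j\in\mathbb Z}(1+j^2)^{-1}<4$, the Gibbs and Jensen inequalities give
\[
H(J)\le\log4+\E\log(1+J^2)\le3\ell+\log(12+8\beta).
\]
Revealing $1_G$ costs at most $\log2$. On $G$, the pair $(V,J)$ determines $\lfloor F/\eta\rfloor$. On $G^c$, this integer takes at most $2/\eta$ values. Adding the three contributions proves the lemma.

\section{Proof of the Compress-Forward Bound \eqref{eq:cf}}\label{app:cf}

Take any law admitted in the definition of $\Bcf(\epsilon)$. Put $V=(\Omega,S_R)$ and $\Theta=P_{X|\Omega}$. Given $\Omega$, the input is independent of $(S,S_R)$. Lemma~\ref{lem:opt} therefore gives
\begin{align*}
C(D)-\epsilon&\le I(X;Y|V)\\
&=I(X;Y|S,\Omega)-I(X;S|Y,V)\\
&\le C(D)-\gamma\E\|\Theta-P\|^2-I(X;S|Y,V).
\end{align*}
Hence $I(X;S|Y,V)\le\epsilon$, and the event $G=\{\Theta(x)\ge p/2\text{ for all }x\in\mathcal A\}$ satisfies \eqref{eq:bad}.

Fix $y$, and put $\pi=P_{X|Y=y,V,S}$ and $\hat\pi=P_{X|Y=y,V}$. Since $\Pr(Y=y|V,S)\ge w_S$, Pinsker's inequality gives $\E[w_S\|\pi-\hat\pi\|_1^2]\le2\epsilon$. On $G$, define
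\[
\alpha(x)=\frac{P(x)\pi(x)}{\Theta(x)},\qquad\hat\alpha(x)=\frac{P(x)\hat\pi(x)}{\Theta(x)},\qquad x\in\mathcal A.
\]
By Bayes' rule, $\alpha/\|\alpha\|_1=A_S(\cdot,y)$ and $\|\alpha\|_1\ge Q_S(y)\ge w_S$. Let $\hat A(\cdot,y)$ equal $\hat\alpha/\|\hat\alpha\|_1$ on $G$ and zero on $G^c$. This is a function of $V$. Since $\|\alpha-\hat\alpha\|_1\le(2/p)\|\pi-\hat\pi\|_1$, inequality \eqref{eq:norm} yields
\[
\E\big[1_Gw_S^3\|A_S(\cdot,y)-\hat A(\cdot,y)\|_1^2\big]\le32\,\delta^2/p^2.
\]
Lemma~\ref{lem:ent}, applied to every entry, gives $H([A_S]\,|\,V)\le K$. Finally,
\[
I(V;S)=I(S_R;S|\Omega)\le I(S_R;S|Y,\Omega)+\log r.
\]
Thus $H([A_S])\le I(S;S_R|Y,\Omega)+K$, which proves \eqref{eq:cf}.

\end{document}
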